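# Robust Message Passing as a Spanning Tree Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust message passing algorithm of Paskin and Guestrin lets the nodes of a network compute exact posteriors from scattered fragments of a probability model. Its correctness is surprising, because each node prunes a clique tree that need not be a junction tree. In this paper, we give a short, self-contained proof. It rests on one observation: the edges pruned throughout the network, together with the clique tree at the receiving node, form a maximum spanning tree of all the factors involved. At convergence this is a junction tree, so the algorithm is ordinary variable elimination. We also examine the guarantee stated for beliefs before convergence. We show that it fails as printed, and we prove it after two small repairs that have no effect at convergence.

## 1 Introduction

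A node in a sensor network holds a few measurements and a small piece of a probability model. Its links are unreliable, so it may have to act before it has heard from the rest of the network. Paskin and Guestrin [1] designed **robust message passing** for this setting, with three guarantees in view.

**Property 1 (Local Correctness).** *An isolated node obtains the true posterior of its query variables given its own measurements.*

**Property 2 (Global Correctness).** *On a valid network junction tree, asynchronous message passing converges, and each node's belief then represents the true posterior given all measurements.*

**Property 3 (Relaxed Partial Correctness).** *On a valid network junction tree, a belief formed before convergence is exact under a Kullback–Leibler projection of the model onto some set of conditional independencies.*

The main theorem is Property 2 [1, Proposition 5]. The argument outlined in [1] proceeds in layers. It gives conditional independencies under which two factors combine exactly, defines consistency of a fragment with the model, derives exactness of flattenings and summaries from consistency, and applies this to each message. The last layer needs more than is printed there, since the consistency hypothesis can fail even at convergence (Example 1). The algorithm was later used for distributed filtering [2]. It is also developed in Paskin's dissertation [3], which we have not been able to consult, so our comparison is with [1].

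In this paper, we prove Property 2 in full without those layers. We never ask whether a message is exact, whether a fragment has a junction tree, or which independencies a fragment encodes. A single fact about spanning trees (Proposition 2) shows that the network performs one centralized elimination. The proof allows redundant factors, zero probabilities, continuous variables, arbitrary tie-breaking, and any fair schedule.

Property 1 follows along the way. Property 3 [1, Proposition 6] is false for the algorithm as printed (§5). We prove it for that algorithm whenever the factors incorporated in the belief admit a junction tree, and in all cases for a slightly repaired algorithm.

The other ingredients are classical, and we include their short proofs. They are the path criterion for optimal spanning trees [4], the characterization of junction trees as maximum spanning trees [5, 6, 7], elimination in decomposable densities [8], and the projection argument of Chow and Liu [9]. Proposition 2 is a relative of a familiar device in distributed spanning tree algorithms: an edge rejected within a subgraph can be rejected globally [10].

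## 2 The distributed inference problem

### 2.1 The model and its distribution

The model has environment variables $\mathbf X$, measurement variables $\mathbf M$, and density

$$P(\mathbf X,\mathbf M)=P(\mathbf X)\prod_k P(M_k\mid \mathbf B_k),\qquad \mathbf B_k\subseteq\mathbf X .$$

For continuous variables, sums denote integrals and identities hold almost everywhere. For $\mathbf S\subseteq\mathbf C$, we write $P(\mathbf C\mid\mathbf S)$ for the conditional density of $\mathbf C-\mathbf S$ given $\mathbf S$, taken to be an arbitrary fixed density where $P(\mathbf S)=0$.

A **clique tree** is a tree whose vertices are sets of variables, called **cliques**. Repeated sets count as different vertices. It is a **junction tree** if, for each variable, the cliques containing that variable are connected. The prior $P(\mathbf X)$ is a product of nonnegative functions on the cliques of an **external junction tree**. As in [1], each $\mathbf B_k$ lies in one of these cliques.

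**Definition 1.** *A* **factor** *on $\mathbf C$ is a pair $\langle\pi_{\mathbf C},\lambda_{\mathbf C}\rangle$ consisting of a prior density and a likelihood function on $\mathbf C$. Two factors* **combine** *by*

$$\langle\pi_{\mathbf C},\lambda_{\mathbf C}\rangle\otimes\langle\pi_{\mathbf D},\lambda_{\mathbf D}\rangle=\big\langle \pi_{\mathbf C}(\mathbf C\mid\mathbf C\cap\mathbf D)\,\pi_{\mathbf D},\ \lambda_{\mathbf C}\lambda_{\mathbf D}\big\rangle .$$

We refer to a factor by its clique. Each node starts with some factors $\langle P(\mathbf C),\lambda_{\mathbf C}\rangle$. Here $\mathbf C$ is an external clique or a subset of one, and $\lambda_{\mathbf C}$ is a product, possibly empty, of terms $P(\overline m_k\mid\mathbf B_k)$ with $\mathbf B_k\subseteq\mathbf C$. Across the network, each observation $\overline m_k$ is used exactly once and each external clique occurs at least once. The factors of each node include a subtree of the external junction tree that covers the node's query variables and the sets $\mathbf B_k$ of its measurements.

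The nodes are joined in a tree, and node $i$ carries a set $\mathbf N_i\subseteq\mathbf X$ containing the variables of its factors. This **network junction tree** is **valid** if it is a junction tree on the sets $\mathbf N_i$. In that case, a variable held on both sides of an edge $ij$ belongs to the separator $\mathbf S_{ij}=\mathbf N_i\cap\mathbf N_j$.

### 2.2 Robust message passing

We now recall the algorithm of [1].

**Definition 2.** *The* **weight** *of an edge $\mathbf{CD}$ is $|\mathbf C\cap\mathbf D|$. A clique tree is* **canonical** *if it has the largest total weight among trees on the same cliques.*

**Definition 3.** *To compute its* **message** *to $j$, node $i$ pools its own factors with those received from its other neighbors, and chooses a canonical tree for them. It repeatedly selects a leaf $\mathbf C$ whose neighbor $\mathbf D$ contains $\mathbf C\cap\mathbf S_{ij}$, and* **prunes $\mathbf C$ into $\mathbf D$***, which means deleting $\mathbf C$ and setting*

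$$\lambda_{\mathbf D}\leftarrow\lambda_{\mathbf D}\sum_{\mathbf C-\mathbf D}P(\mathbf C\mid\mathbf C\cap\mathbf D)\,\lambda_{\mathbf C}.\tag{1}$$

*The message consists of the factors that remain.*

This is update (3) of [1] written out. That update leaves the prior $P(\mathbf D)$ unchanged. Cliques therefore never grow, and the cost of (1) is governed by the external junction tree alone.

We allow a node to stop pruning early. We also allow the optional step in [1] of **absorbing** a factor $\mathbf C$ into any factor $\mathbf D\supseteq\mathbf C$ before the tree is chosen. This is again update (1), and we count it as a pruning.

**Definition 4.** *To compute its* **belief***, a node pools its own factors with all those it has received, and chooses a canonical tree for them. It then* **flattens** *the tree: a leaf $\mathbf C$ and its neighbor $\mathbf D$ are replaced by $\langle\pi_{\mathbf D},\lambda_{\mathbf D}\rangle\otimes\langle\pi_{\mathbf C},\lambda_{\mathbf C}\rangle$ until one factor $\langle\pi_{\mathbf U},\lambda_{\mathbf U}\rangle$ is left. The belief is* **exact under** *a model $R$ if*

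$$\pi_{\mathbf U}=R(\mathbf U)\quad\text{and}\quad\pi_{\mathbf U}\lambda_{\mathbf U}=R(\mathbf U,\overline{\mathbf m}),$$

*where $\overline{\mathbf m}$ denotes the observations incorporated in it.*

Normalizing $\pi_{\mathbf U}\lambda_{\mathbf U}$ then gives the posterior $R(\mathbf U\mid\overline{\mathbf m})$.

## 3 Canonical clique trees

This section involves no probability. We start with two standard facts.

**Proposition 1.**

*(a) A clique tree is canonical if and only if, for all cliques $\mathbf C$ and $\mathbf E$, every edge on the path between them has weight at least $|\mathbf C\cap\mathbf E|$.*

*(b) If a family of cliques has a junction tree, then each of its canonical trees is a junction tree.*

*Proof.* (a) A lighter edge on the path could be exchanged for $\mathbf{CE}$, increasing the total weight. Conversely, suppose the condition holds. Then the tree edges of weight at least $k$ connect every pair of weight at least $k$, so no other tree has more edges of weight at least $k$. Sum over $k\ge1$.

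(b) A variable that lies in $n\ge 1$ cliques contributes at most $n-1$ to the total weight, with equality exactly when those cliques are connected. A junction tree attains all these bounds, so every canonical tree does too. □

The next fact is the heart of the proof. It says that a leaf chosen by looking at a subfamily is also a correct choice for the whole family.

**Proposition 2.** *Let $\Phi\subseteq\mathcal F$ be families of cliques, and let $\mathbf C$ be a leaf with neighbor $\mathbf D$ in a canonical tree $\mathcal T$ of $\Phi$. Suppose that*

$$\mathbf C\cap\mathbf E\subseteq\mathbf D\quad\text{for all }\mathbf E\in\mathcal F-\Phi.\tag{2}$$

*Then attaching $\mathbf C$ to $\mathbf D$ in any canonical tree $\mathcal J$ of $\mathcal F-\{\mathbf C\}$ gives a canonical tree of $\mathcal F$.*

*Proof.* We check Proposition 1(a). Only pairs $\mathbf C,\mathbf E$ involving the new leaf need attention. Let $k=|\mathbf C\cap\mathbf E|$. In the complete graph on $\mathcal F$, there is a path from $\mathbf C$ to $\mathbf E$ that starts with the edge $\mathbf{CD}$ and has all weights at least $k$. If $\mathbf E\in\Phi$, take the path in $\mathcal T$. Otherwise take $\mathbf C,\mathbf D,\mathbf E$, using (2).

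Replace each edge after the first by the path in $\mathcal J$ between its ends. Since $\mathcal J$ is canonical, all weights remain at least $k$. We now have a walk from $\mathbf C$ to $\mathbf E$ in the enlarged tree, and any such walk includes the tree path. □

## 4 Correctness of robust message passing

### 4.1 A centralized algorithm

Imagine first that a single processor holds a family of factors $\langle P(\mathbf C),\lambda_{\mathbf C}\rangle$ arranged in a junction tree $\mathcal J$, with variables $\mathbf W$. Define

$$P_{\mathcal J}=\frac{\prod_{\text{cliques }\mathbf C}P(\mathbf C)}{\prod_{\text{edges }\mathbf{CD}}P(\mathbf C\cap\mathbf D)},$$

with value zero where a denominator vanishes. In this situation, pruning is textbook variable elimination.

**Proposition 3.** *Prune any sequence of leaves from $\mathcal J$ and flatten the remaining tree. The result satisfies*

$$\pi_{\mathbf U}=\sum_{\mathbf W-\mathbf U}P_{\mathcal J},\qquad \pi_{\mathbf U}\lambda_{\mathbf U}=\sum_{\mathbf W-\mathbf U}P_{\mathcal J}\prod_{\mathbf C\in\mathcal J}\lambda_{\mathbf C},$$

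*where the $\lambda_{\mathbf C}$ are the initial likelihoods. If $\mathcal J$ includes every external clique, then $P_{\mathcal J}=P(\mathbf X)$.*

*Proof.* Let $\mathbf C$ be a leaf with neighbor $\mathbf D$. The variables $\mathbf C-\mathbf D$ occur in no other clique, and $P_{\mathcal J}=P_{\mathcal J-\mathbf C}\,P(\mathbf C\mid\mathbf C\cap\mathbf D)$. Writing $\lambda'$ for the likelihoods after update (1), we get

$$\sum_{\mathbf C-\mathbf D}P_{\mathcal J}\prod_{\mathbf E\in\mathcal J}\lambda_{\mathbf E}=P_{\mathcal J-\mathbf C}\prod_{\mathbf E\in\mathcal J-\mathbf C}\lambda'_{\mathbf E}.\tag{3}$$

Iterate (3) down to the remaining tree $\mathcal T$, once with unit likelihoods and once with the actual ones. The two sums in the statement become $P_{\mathcal T}$, and $P_{\mathcal T}$ times the product of the final likelihoods.

Flattening multiplies the likelihoods, so we need only check that it produces the prior $P_{\mathcal T}$. Each step merges two adjacent subtrees $\mathcal A$ and $\mathcal B$, whose priors are inductively $P_{\mathcal A}$ and $P_{\mathcal B}$. Their common variables $\mathbf S$ are those shared by the ends of the joining edge. Both priors have marginal $P(\mathbf S)$, as we see by iterating (3) with unit likelihoods down to those ends. The merged prior is therefore $P_{\mathcal A}P_{\mathcal B}/P(\mathbf S)=P_{\mathcal A\cup\mathcal B}$.

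For the last claim, write $P(\mathbf X)=\prod_{\mathbf E\in\mathcal J}f_{\mathbf E}(\mathbf E)$, and let $g=\sum_{\mathbf C-\mathbf D}f_{\mathbf C}$ for a leaf $\mathbf C$ as above. The conditional density of $\mathbf C-\mathbf D$ given the other environment variables is $f_{\mathbf C}/g$. This depends only on $\mathbf C$, so it equals $P(\mathbf C\mid\mathbf C\cap\mathbf D)$. The marginal of the other variables factorizes over $\mathcal J-\mathbf C$, with $g$ multiplied into $f_{\mathbf D}$, so by induction it equals $P_{\mathcal J-\mathbf C}$. □

### 4.2 The tree built by the network

Fix a belief at some node. Trace it back to the messages it uses, then to the messages from which those were computed, and so on. A message never uses the one traveling in the opposite direction. We therefore obtain a subtree of the network with exactly one message on each edge, directed toward the node. Let $\mathcal F$ be the family of initial factors of the nodes in this subtree. We call these the **incorporated factors**.

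Whatever the actual timing was, we can **replay** these messages one at a time, farthest first, and obtain the same belief. The replay is a single sequence of prunings applied to $\mathcal F$.

**Proposition 4.** *Let the network junction tree be valid, and stop the replay at any point. Take any canonical tree of the surviving factors, and join each pruned factor to the factor into which it was pruned. The result is a canonical tree $\mathcal J$ of $\mathcal F$, from which the prunings successively remove leaves.*

*Proof.* We show that each pruning meets the hypothesis of Proposition 2, with the factors surviving just before it as the whole family. The claim then follows by undoing the prunings in reverse order.

Suppose node $i$ prunes $\mathbf C$ into $\mathbf D$ while computing its message to $j$. Let $\Phi$ be its current pool. Its current tree is canonical for $\Phi$, since deleting leaves preserves the condition in Proposition 1(a). Any surviving factor $\mathbf E\notin\Phi$ comes from $j$'s side of the network, so

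$$\mathbf C\cap\mathbf E\subseteq\mathbf C\cap\mathbf S_{ij}\subseteq\mathbf D .$$

For an absorption, take $\Phi=\{\mathbf C,\mathbf D\}$. Then (2) holds because $\mathbf C\subseteq\mathbf D$. □

### 4.3 Global and local correctness

As usual, we assume the asynchronous schedule is fair: every message is computed, it is recomputed when its inputs change, and its latest version is eventually delivered and kept. We can now prove the main theorem.

**Proposition 5 (Global Correctness).** *On a valid network junction tree, asynchronous robust message passing converges. The final belief of each node $i$ incorporates all observations, covers $\mathbf N_i$, and is exact under $P$.*

*Proof.* A message depends only on messages with fewer nodes on the sender's side. By induction on that number, each message is eventually computed for the last time, from the final versions of its inputs. The incorporated family $\mathcal F$ then consists of all initial factors.

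This family has a junction tree: start from the external junction tree, and attach each additional factor to an external clique containing it. Apply Proposition 4 to the full replay and the canonical tree used for the belief. The resulting tree $\mathcal J$ is canonical, so it is a junction tree by Proposition 1(b). The belief is thus an output of the centralized algorithm on $\mathcal J$, and Proposition 3 gives

$$\pi_{\mathbf U}=P(\mathbf U),\qquad\pi_{\mathbf U}\lambda_{\mathbf U}=\sum_{\mathbf X-\mathbf U}P(\mathbf X)\prod_kP(\overline m_k\mid\mathbf B_k)=P(\mathbf U,\overline{\mathbf m}).$$

Finally, a variable of $\mathbf N_i$ occurs in a factor at some node, and so lies in every separator between that node and $i$. Pruning never removes the last occurrence of a separator variable from a pool. Hence $\mathbf N_i\subseteq\mathbf U$. □

Property 1 is now immediate. Each node holds a subtree $\mathcal A$ of the external junction tree covering its query variables and the sets $\mathbf B_k$ of its measurements. Pruning the external tree down to $\mathcal A$ shows that $P_{\mathcal A}$ is a true marginal of $P$, and Bayes' rule gives the local posterior.

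### 4.4 Partial beliefs

Before convergence, $\mathcal F$ may have no junction tree. A node can then sum out a variable that another of its factors still contains, and flattening can divide by a marginal that is not a marginal of $P$. Either event can defeat Property 3, as §5 shows. Two local repairs prevent them.

**Definition 5.** **Guarded** *robust message passing makes the following changes.*

1. *A leaf $\mathbf C$ is pruned into $\mathbf D$ only if, in addition, no other factor in the pool meets $\mathbf C-\mathbf D$.*
2. *To flatten a tree, list its factors so that each one after the first is adjacent to an earlier one. Combine them in that order, always as (next factor) $\otimes$ (result so far).*

The first change is the usual ear test for acyclic hypergraphs [11].

When $\mathcal F$ has a junction tree, the changes have no effect. By Propositions 4 and 1(b), any pruning permitted by the original rule then removes a leaf from a junction tree of the surviving factors, so it passes the test. Both ways of flattening the final tree $\mathcal T$ give the prior $P_{\mathcal T}$. In particular, Proposition 5 also holds for the guarded algorithm.

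**Proposition 6 (Partial Correctness).** *Consider a belief on a valid network junction tree after any set of messages has been passed. Suppose that the incorporated factors have a junction tree, or that the guarded algorithm is used. Then there is a set $\mathbb I$ of conditional independencies such that the belief is exact under a model*

$$\tilde P\in\operatorname*{argmin}_{R\,\models\,\mathbb I}D\big(P(\mathbf X,\mathbf M)\,\|\,R(\mathbf X,\mathbf M)\big).$$

*Proof.* By the preceding remarks, it suffices to treat the guarded algorithm. List $\mathcal F$ as $\mathbf C_1,\dots,\mathbf C_n$, with the $r$ surviving factors first, in flattening order, and then the others in reverse order of pruning. Put

$$\mathbf W_t=\mathbf C_1\cup\dots\cup\mathbf C_t,\qquad\mathbf S_t=\mathbf C_t\cap\mathbf W_{t-1},\qquad Q_t=\prod_{s\le t}P(\mathbf C_s\mid\mathbf S_s),$$

with $\mathbf W_0=\emptyset$ and $\mathbf W=\mathbf W_n$. Each $Q_t$ is a density on $\mathbf W_t$ and a marginal of $Q_n$. The flattened prior is $Q_r$.

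Suppose $\mathbf C_t$ is pruned into $\mathbf D$. The other survivors at that moment are $\mathbf C_1,\dots,\mathbf C_{t-1}$. None of them meets $\mathbf C_t-\mathbf D$, by the guard for those in the pool and by (2) for the rest. Thus $\mathbf S_t=\mathbf C_t\cap\mathbf D$, and (3) holds with $Q_t$ and $Q_{t-1}$ in place of $P_{\mathcal J}$ and $P_{\mathcal J-\mathbf C}$. Every incorporated observation has $\mathbf B_k\subseteq\mathbf W$, so iterating shows that the belief is exact under

$$\tilde P=Q_n(\mathbf W)\,P(\mathbf X\mid\mathbf W)\prod_kP(M_k\mid\mathbf B_k).$$

Let $\mathbb I$ consist of the statements $(\mathbf C_t-\mathbf S_t)\perp\!\!\!\perp(\mathbf W_{t-1}-\mathbf S_t)\mid\mathbf S_t$, all of which $\tilde P$ satisfies. Any $R\models\mathbb I$ has $R(\mathbf W)=\prod_tR(\mathbf C_t\mid\mathbf S_t)$, so

$$D(P\|R)=D(P\|\tilde P)+\sum_t\mathbb E_P\log\frac{P(\mathbf C_t\mid\mathbf S_t)}{R(\mathbf C_t\mid\mathbf S_t)}+\mathbb E_P\log\frac{P(\mathbf X,\mathbf M\mid\mathbf W)}{R(\mathbf X,\mathbf M\mid\mathbf W)}.$$

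Each expectation is a conditional divergence and hence nonnegative. □

## 5 Examples

The proofs above do not depend on this section, which supports our comments on [1]. We abbreviate $\{X_1,X_2\}$ to $12$, and similarly for other cliques.

**Example 1 (consistency can fail at convergence).** Proposition 4 of [1] certifies a message under a hypothesis that requires the sender's cliques, together with the separator, to have a junction tree. Take a tree-structured prior with cliques $12,23,34,45,36$. Let one node hold $23,34,36$, and let a second node hold $12,45$. The separator is $24$, and the first node prunes $36$. The family $23,34,36,24$ has no junction tree, since its cliques $23,34,24$ would have to be pairwise adjacent. So that hypothesis fails, although our Proposition 5 applies. □

**Example 2 (unguarded pruning violates Property 3).** With probability $1/2$, let $X_1,\dots,X_5$ all equal one fair random sign. Otherwise let them be independent fair signs. Every pair then has correlation $1/2$. The only measurement $M$ equals $X_4$ with probability $3/4$, and $-X_4$ otherwise.

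The network is a path $a$–$b$–$c$. Node $a$ holds $12345$, which is the center of a star-shaped external junction tree. Node $c$ holds the singletons $1$ and $5$, and $\mathbf S_{bc}=15$. Node $b$ holds the six pairs in the path

$$12\ \text{–}\ 23\ \text{–}\ 34\ \text{–}\ 45\ \text{–}\ 25\ \text{–}\ 24,$$

with the likelihood attached to $24$. (If maximal cliques are required, add a private constant variable to each small clique.) This path is canonical, because distinct pairs share at most one variable.

Suppose $b$ sends to $c$ before hearing from $a$. It prunes $24$ into $25$, then $25$ into $45$, and can prune nothing else. The belief at $c$ has a Markov chain prior on $X_1,\dots,X_5$ and likelihood $\frac12(1+\overline mX_5/8)$. Since $M$ is binary, this belief is exact under only one model $\tilde P$. It is the chain of fair signs

$$X_1\ \text{–}\ X_2\ \text{–}\ X_3\ \text{–}\ X_4\ \text{–}\ X_5\ \text{–}\ M$$

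with successive correlations $\frac12,\frac12,\frac12,\frac12,\frac18$. Let $R$ be the same chain with last correlation $\frac14$, so that $R(M\mid X_5)=P(M\mid X_5)$.

Consider two variables $Y,Z$ of the chain, and condition on any set of other variables, none lying between them. Under $\tilde P$, their conditional law has the form $f(Y)(1+\rho YZ)g(Z)$ with $f,g>0$ and $\rho\neq0$, so they are dependent. Every conditional independence of $\tilde P$ is therefore a separation in the chain, and holds under $R$ as well. However,

$$D(P\|\tilde P)-D(P\|R)=\mathbb E_P\log\frac{P(M\mid X_5)}{\tilde P(M\mid X_5)}>0 .$$

Thus $\tilde P$ is not a minimizer for any set of conditional independencies, contrary to [1, Proposition 6]. □

**Example 3 (unguarded flattening violates Property 3).** Let $X_1,X_2,X_3$ be jointly Gaussian, with mean zero, unit variances and pairwise correlations $1/2$. There are no measurements. Suppose a node has the factors $12,23,13$, and the clique $123$ has not yet arrived. It flattens the path $12$ – $23$ – $13$ by merging the leaf $12$ and then the leaf $13$.

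In the result, $(X_1,X_3)$ has its true law, and $X_2$ is $\frac25(X_1+X_3)$ plus independent Gaussian noise of variance $\frac35$. The off-diagonal covariances are $\frac35,\frac35,\frac12$, and the off-diagonal precisions are $-\frac23,-\frac23,-\frac25$. None is zero, so this density satisfies no nontrivial conditional independence, and it could be a projection only by being $P$ itself. But it gives $X_2$ variance $27/25$. □

## 6 Conclusions

The local choices made during robust message passing assemble one maximum spanning tree of the incorporated factors. When those factors have a junction tree, as they always do at convergence, the assembled tree is one, and correctness reduces to eliminating leaves. When they do not, the projection guarantee can fail, and two local changes to the algorithm restore it.

## References

[1] M. A. Paskin and C. E. Guestrin. Robust probabilistic inference in distributed systems. In *Uncertainty in Artificial Intelligence*, 2004. arXiv:1207.4174.

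[2] S. Funiak, C. Guestrin, M. Paskin, and R. Sukthankar. Distributed inference in dynamical systems. In *Advances in Neural Information Processing Systems 19*, 2006.

[3] M. A. Paskin. *Exploiting Locality in Probabilistic Inference*. PhD thesis, University of California, Berkeley, 2004.

[4] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*, Chapter 13. Prentice Hall, 1993.

[5] P. A. Bernstein and N. Goodman. Power of natural semijoins. *SIAM Journal on Computing*, 10(4), 1981.

[6] Y. Shibata. On the tree representation of chordal graphs. *Journal of Graph Theory*, 12(3), 1988.

[7] F. V. Jensen and F. Jensen. Optimal junction trees. In *Uncertainty in Artificial Intelligence*, 1994. arXiv:1302.6823.

[8] R. G. Cowell, A. P. Dawid, S. L. Lauritzen, and D. J. Spiegelhalter. *Probabilistic Networks and Expert Systems*. Springer, 1999.

[9] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3), 1968.

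[10] J. A. Garay, S. Kutten, and D. Peleg. A sublinear time distributed algorithm for minimum-weight spanning trees. *SIAM Journal on Computing*, 27(1), 1998.

[11] C. Beeri, R. Fagin, D. Maier, and M. Yannakakis. On the desirability of acyclic database schemes. *Journal of the ACM*, 30(3), 1983.
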